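\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\oW}{\overline{\mathcal{W}}}

\title{Vector-valued Learning by Subagging:\\ Dimension-free Local Bounds and Their Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Excess risk bounds for general classes of vector-valued functions usually rest on a contraction inequality, which costs either a power of the number of outputs or logarithmic factors. We remove both costs for convex losses. For any convex class and any norm on the outputs, the average of the empirical risk minimizers of all half-samples satisfies a high-probability local Rademacher bound in which each example contributes only one scalar projection of the prediction. The constants are universal and the estimator has no tuning parameter. We obtain spectral rates for kernel classes that do not depend on the number of outputs, and optimistic rates without extra logarithms. The global form of the bound is minimax optimal among proper learners for every convex class, even when the input distribution is known. The same lower bound disproves a rate previously stated for semi-supervised vector-valued learning.
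\end{abstract}

\section{Introduction}

A vector-valued predictor maps an input to $K$ scores, and a loss judges these scores jointly. Multi-class classification, multi-label learning and multi-target regression all have this form, often with $K$ larger than the number $n$ of labeled examples.

The standard algorithm is empirical risk minimization (ERM). When $K$ is large it can fail even for a convex Lipschitz loss \cite{ssss,feldman,sk,burla}. Stochastic gradient methods and strongly convex regularization avoid this failure for linear predictors, but they need a suitable geometry on the class.

The standard theory combines local Rademacher complexity \cite{bbm} with a vector contraction inequality \cite{maurer,ckmy}. Li, Liu and Wang \cite{llw} follow this route. Their main theorem bounds the excess risk of ERM by $O(r^*+\log(1/\delta)/n)$, where $r^*$ is the fixed point of a complexity with one random sign per example \emph{and per output}. They evaluate it on $n$ labeled and $u$ unlabeled inputs. We show in Section~\ref{sec.lower} that this statement is false. The argument is valid with $u=0$ under a Bernstein condition, but its fixed point is then of order $K/n$ already for constant predictors. We prove a bound of the same form with a smaller complexity, whose fixed point in that example is of order $1/n$.

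\textbf{Theoretical contributions.}
Theorem~\ref{thm.main} bounds the excess risk by the fixed point of the local Rademacher complexity of the scalar functions $\langle v,h(x)\rangle$. It holds for every convex class, every norm and every convex Lipschitz loss. Theorem~\ref{thm.opt} removes the extra logarithms from the optimistic rates of \cite{sst,rk} for convex losses, including when $K=1$. Theorem~\ref{thm.lower} gives a lower bound that matches the global form of Theorem~\ref{thm.main} class by class.

\textbf{Algorithmic contributions.}
One classical estimator attains all the upper bounds: subsample aggregation, or subagging \cite{breiman,by}, of ERM with arbitrary tie-breaking. It needs no knowledge of the norm, the noise level or the confidence level. Polynomially many ERM calls suffice for Theorem~\ref{thm.main}.

Section~\ref{sec.related} reviews earlier work and Section~\ref{sec.setting} fixes the setting. Section~\ref{sec.theory} states the results, Section~\ref{sec.compare} compares them with known bounds, and Section~\ref{sec.alg} discusses computation. Proofs are in the appendix.

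\section{Related Work}\label{sec.related}

\subsection{Statistical Properties of Vector-valued Learning}

For losses that are Lipschitz in $\ell_2$, the main tool is the contraction inequality of \cite{maurer,ckmy}. The resulting factor $\sqrt K$ cannot be removed for ERM \cite{sk}, and Maurer \cite{maurer} refuted a natural version of the inequality with one sign per example. For losses that are Lipschitz in $\ell_\infty$, covering arguments give better dependence on $K$ at the price of logarithms \cite{lei,fr}. Reeve and Kab\'an \cite{rk} obtained fast rates in this setting, extending \cite{sst}. Wu et al.\ \cite{wu} obtained the rate $\log^3(nK)/n$ for strongly convex regularized risks.

\subsection{Statistical Properties of Convex Learning and Bagging}

Learning constant predictors is stochastic convex optimization. Sridharan \cite{sridharan} bounded its minimax rate from below by the Rademacher complexity of linear losses. Carmon, Livni and Yehudayoff \cite{cly} bounded the sample complexity of ERM by that of linear losses plus a dimension-dependent term. Under strong convexity, stability gives fast rates \cite{kz}, from which the last logarithm was recently removed \cite{nn}.

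Bagging is optimal for realizable binary classification \cite{larsen}. The work closest to ours in method is that of Montasser \cite{montasser} and Hanneke and Shaeiri \cite{hs} on adversarially robust classification. They bound the leave-one-out error of bagged ERM, and \cite{hs} does so by comparing retained and omitted examples at fixed adversarial witnesses. Our Lemma~\ref{lem.loo} is a convex counterpart of this idea, with subgradients as the witnesses. The passage to high probability by a forward and a reverse martingale is due to Aden-Ali et al.\ \cite{acsz}, with agnostic versions in \cite{mqz,hs}.

\subsection{Improvements on Previous Work}

\textbf{1) A smaller complexity.} Our complexity is at most $\sqrt2$ times that of \cite{maurer,llw} on the same sample. Its fixed point can be smaller by a factor of order $K$.

\textbf{2) Localization without uniform convergence.} The individual minimizers may have constant excess risk, so the usual localization does not apply to them. We localize their partial averages and iterate over the sample size. This is the main new step of the proof.

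\textbf{3) No extra logarithms.} No covering numbers are used. We also need no averaging over sample prefixes, unlike \cite{acsz,montasser,hs}.

\section{Problem Setting and Preliminaries}\label{sec.setting}

Let $z_i=(x_i,y_i)$, $i\in[n]=\{1,\dots,n\}$, be independent with law $\rho$ on $\mathcal X\times\mathcal Y$, where $n\ge2$. The input marginal is $\rho_X$. Fix any norm $\|\cdot\|$ on $\R^K$, with dual norm $\|\cdot\|_\circ$. The letters $C,c$ denote positive universal constants. For $\delta\in(0,1)$ we write
\[
\tau=1+\log(1/\delta).
\]

\subsection{The Vector-valued Learning Framework}

Throughout, $\cH$ is a convex set of maps $\mathcal X\to\R^K$, and the loss $\ell:\R^K\times\mathcal Y\to\R$ is convex in its first argument. Put $\ell_h(z)=\ell(h(x),y)$ and $\cE(h)=\E\,\ell_h(z)$. As usual, we assume that risks are finite, that empirical and population minimizers exist, and that the suprema below are measurable. Let $h^*$ minimize $\cE$ over $\cH$, and define
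\[
G(h)=\cE(h)-\cE(h^*),\qquad \cH(r)=\{h\in\cH:G(h)\le r\}.
\]

For $S\subseteq[n]$, let $\widehat h_S$ minimize $\sum_{i\in S}\ell_h(z_i)$ over $\cH$. Ties are broken by any measurable rule that depends only on the multiset $(z_i)_{i\in S}$. The \emph{subagged estimator} is
\begin{equation}\label{eq.est}
\bar h=\binom nm^{-1}\sum_{S\subseteq[n],\,|S|=m}\widehat h_S,\qquad m=\lfloor n/2\rfloor .
\end{equation}
It is proper, that is, $\bar h\in\cH$.

\subsection{Notations and Assumptions}

\begin{definition}[Directional Rademacher complexity]
For a class $\cF$ of maps $\mathcal X\to\R^K$ and inputs $x_1,\dots,x_n$, let
\[
\widehat{\cW}(\cF)=\sup_{\|v_1\|_\circ,\dots,\|v_n\|_\circ\le1}\ \frac1n\,\E_\epsilon\sup_{h\in\cF}\sum_{i=1}^n\epsilon_i\langle v_i,h(x_i)\rangle ,
\]
where the $\epsilon_i$ are independent uniform signs. We write $\cW_n(\cF)$ for its expectation under $\rho_X^n$ and $\oW_n(\cF)$ for its supremum over $\mathcal X^n$.
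\end{definition}

The directions are chosen before the signs. The complexity does not involve labels, and it is unchanged by translating $\cF$ or taking its convex hull. A nonconvex class can therefore be handled through its hull. For comparison, the coordinatewise complexity of \cite{maurer,llw} is
\[
\cR_n(\cF)=\frac1n\,\E\sup_{h\in\cF}\sum_{i=1}^n\sum_{k=1}^K\epsilon_{ik}h_k(x_i).
\]

\begin{assumption}\label{as.lip}
For all $h\in\cH$, $x$ and $y$, the function $\ell(\cdot,y)$ has a subgradient at $h(x)$ of dual norm at most $L$. The diameter $\Delta=\sup_x\sup_{h,h'\in\cH}\|h(x)-h'(x)\|$ is finite, and $B:=L\Delta>0$.
\end{assumption}

This gives $|\ell_h(z)-\ell_{h'}(z)|\le L\|h(x)-h'(x)\|\le B$.

\begin{assumption}\label{as.var}
The numbers $\beta,\sigma\ge0$ satisfy $\E(\ell_h-\ell_{h^*})^2\le\beta G(h)+\sigma^2$ for all $h\in\cH$.
\end{assumption}

Under Assumption~\ref{as.lip} one can always take $(\beta,\sigma)=(0,B)$. The case $\sigma=0$ is the Bernstein condition.

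A function $\psi\ge0$ is \emph{sub-root} if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing. A nonzero sub-root function has a unique positive fixed point $r^*$ \cite{bbm}, and we set $r^*=0$ if $\psi\equiv0$. In both cases $\psi(r)\le\sqrt{rr^*}$ for $r\ge r^*$.

\section{Theoretical Analysis}\label{sec.theory}

\subsection{General Bound for Local Directional Complexity}

We first relate $\cW_n$ to the complexities in use. Let $\mathfrak R_n$ be the worst-case Rademacher complexity of a scalar class, and let $\Pi\cF=\{(x,k)\mapsto h_k(x):h\in\cF\}$.

\begin{lemma}\label{lem.compare}
For the norm $\ell_2$ we have $\cW_n(\cF)\le\sqrt2\,\cR_n(\cF)$. For the norm $\ell_\infty$ we have $\oW_n(\cF)=\mathfrak R_n(\Pi\cF)\le\sqrt{2K}\,\mathfrak R_{nK}(\Pi\cF)$.
\end{lemma}

\begin{theorem}[Excess risk bound of vector-valued learning]\label{thm.main}
Let Assumptions~\ref{as.lip} and~\ref{as.var} hold. Let $\psi$ be sub-root with fixed point $r^*$, and suppose that
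\[
\psi(r)\ge L\,\cW_n(\cH(r))\qquad\text{for all }r\ge r^*.
\]
Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\cE(\bar h)-\cE(h^*)\le C\left(r^*+\sigma\sqrt{\frac\tau n}+\frac{(B+\beta)\tau}n\right).
\]
\end{theorem}

Taking $\psi$ constant and $(\beta,\sigma)=(0,B)$, and using $G\le B$, gives the global form.

\begin{corollary}\label{cor.global}
Under Assumption~\ref{as.lip}, with probability at least $1-\delta$,
\[
G(\bar h)\le C\Big(L\,\cW_n(\cH)+B\min\{1,\sqrt{\tau/n}\}\Big).
\]
\end{corollary}

\begin{remark}\label{rem.source}
Take the norm $\ell_2$, $\sigma=0$ and $\beta>0$. The localized class of \cite{llw} is $\cH_r=\{h\in\cH:\E(\ell_h-\ell_{h^*})^2\le r\}$. If $\psi_0(r)\ge\sqrt2\beta L\,\cR_n(\cH_r)$ is sub-root with fixed point $r_0^*$, then \cite{bbm,maurer} give a bound with leading term $r_0^*/\beta$. Since $\cH(r)\subseteq\cH_{\beta r}$, Lemma~\ref{lem.compare} allows $\psi(r)=\psi_0(\beta r)/\beta$ in Theorem~\ref{thm.main}, and then $r^*=r_0^*/\beta$. So our leading term is never worse, up to constants.

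It can be much better. For the constant functions in a Euclidean ball of radius $\sqrt a$, we have $\cW_n\le\sqrt{a/n}$ and $\cR_n\ge\sqrt{aK/(2n)}$. The two fixed points then differ by a factor of order $K$.
\end{remark}

\subsection{Excess Risk Bound for Kernel and Linear Hypotheses}

In this subsection the norm is $\ell_2$. Let $\phi$ map $\mathcal X$ into the unit ball of a separable Hilbert space. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\E[\phi(x)\otimes\phi(x)]$. Let $\cH$ be any convex subset of
\begin{equation}\label{eq.kernel}
\{x\mapsto W^T\phi(x):\|W\|_F\le1\}.
\end{equation}
This includes the trace-norm ball of \cite{llw}. Linear predictors correspond to $\phi(x)=x$.

\begin{theorem}[Local complexity of kernel hypotheses]\label{thm.kernel}
For every $a>0$ and every integer $\theta\ge0$,
\[
\cW_n\big(\{h\in\cH:\E\|h(x)-h^*(x)\|_2^2\le a\}\big)\le\sqrt{\frac{a\theta}n}+2\sqrt{\frac1n\sum_{j>\theta}\lambda_j}.
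\]
\end{theorem}

\begin{corollary}[Excess risk bound for kernel hypotheses]\label{cor.kernel}
Let Assumption~\ref{as.lip} hold. Suppose that $G(h)\ge\mu\,\E\|h(x)-h^*(x)\|_2^2$ on $\cH$ for some $\mu>0$. With probability at least $1-\delta$,
\[
G(\bar h)\le C\left[\min_{\theta\ge0}\Bigg(\frac{L^2\theta}{\mu n}+L\sqrt{\frac1n\sum_{j>\theta}\lambda_j}\Bigg)+\Big(B+\frac{L^2}\mu\Big)\frac\tau n\right].
\]
\end{corollary}

The growth condition concerns only the population risk. For fixed $L,\mu,\delta$ we obtain the following rates, uniformly in $K$.

\textbf{1) Rank $d$.} The rate is $O(d/n)$, although the model has $dK$ parameters.

\textbf{2) Exponential decay.} If $\lambda_j\asymp e^{-j}$, the rate is $O(\log n/n)$.

\textbf{3) Polynomial decay.} If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, the rate is $O(n^{-\alpha/(\alpha+1)})$.

\subsection{Excess Risk Bound for Self-bounding Losses}

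Fast rates also arise when the best risk is small. The next result does not use Assumptions~\ref{as.lip} and~\ref{as.var}.

\begin{theorem}[Optimistic bound]\label{thm.opt}
Let $M,b>0$ and $\vartheta\in[0,1/2]$. Suppose that, for all $h\in\cH$ and $z=(x,y)$, we have $0\le\ell_h(z)\le b$, and $\ell(\cdot,y)$ has a subgradient $g$ at $h(x)$ with $\|g\|_\circ\le M\ell_h(z)^\vartheta$. Put $\omega=M\,\oW_n(\cH)$ and $\cE^*=\cE(h^*)$. With probability at least $1-\delta$,
\[
G(\bar h)\le C\left(\omega\,(\cE^*)^\vartheta+\omega^{1/(1-\vartheta)}+\sqrt{\frac{b\,\cE^*\tau}n}+\frac{b\tau}n\right).
\]
\end{theorem}

Here $0^0=1$. A nonnegative $H$-smooth loss satisfies the subgradient condition with $M=\sqrt{2H}$ and $\vartheta=1/2$. The multinomial logistic loss satisfies it for $\ell_\infty$ with $M=2$ and $\vartheta=1/2$.

\subsection{Lower Bounds and Unlabeled Data}\label{sec.lower}

In this subsection a learner may be randomized and is given $\rho_X$ exactly. It can therefore simulate any number of unlabeled examples.

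\begin{theorem}[Optimality for every class]\label{thm.lower}
Let $\cH$ be any convex class with $0<\Delta<\infty$, let $L>0$, and let $\delta\in(0,c]$. Take $\mathcal Y=\{y:\|y\|_\circ\le L\}$ and $\ell(q,y)=-\langle y,q\rangle$. For every learner with output $\widetilde h\in\cH$, there is a finitely supported $\rho$ such that, with probability at least $\delta$,
\[
\cE(\widetilde h)-\inf_{h\in\cH}\cE(h)\ge c\Big(L\,\oW_n(\cH)+B\min\{1,\sqrt{\tau/n}\}\Big).
\]
\end{theorem}

Together with Corollary~\ref{cor.global}, this determines the minimax rate of proper learning, over all distributions and all convex $L$-Lipschitz losses, up to a universal constant. Linear losses are the hardest case, and unlabeled data do not change this rate.

\begin{remark}[The bound stated in \cite{llw}]
Let $K=1$, let $\cH$ consist of the constants in $[-1,1]$, and let $\ell(q,y)=1-qy$ with $y=\pm1$. The complexity on $n+u$ points is at most $(n+u)^{-1/2}$. With $u=n^2$ and fixed $\delta$, Theorem~1 of \cite{llw} would give excess risk $O(1/n)$. The second step in the proof of Theorem~\ref{thm.lower} gives $\Omega(n^{-1/2})$ with constant probability, a contradiction. The contradiction persists for $u=0$, because here $\cR_n(\cH_r)\le\sqrt{r/n}$. The proof in \cite{llw} treats the excess loss as pointwise nonnegative, and it applies contraction between samples of different sizes.
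\end{remark}

The next statement covers improper learners too. It is a version of the classical lower bound for kernel regression \cite{cdv}, included to show that knowing $\rho_X$ does not improve the fast rates either.

\begin{proposition}\label{prop.spectrum}
Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ have sum at most one. There are $\phi$ and $\rho_X$ with these eigenvalues for which the following holds. Take the class \eqref{eq.kernel} with $K=1$, the square loss and labels $\pm1$, so that $L=4$ and $\mu=1$. Every learner has expected excess risk at least $\frac1{44}\max_{\theta\ge1}\min\{\theta/n,\lambda_\theta\}$ for some $\rho$ with marginal $\rho_X$.
\end{proposition}

This matches the three rates after Corollary~\ref{cor.kernel}, the first one when $\lambda_d\ge d/n$.

\section{Comparisons with Related Work}\label{sec.compare}

Table~\ref{tab.compare} summarizes the comparison. The earlier bounds listed there apply to ERM and allow nonconvex losses. Ours apply to $\bar h$ and need convexity.

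\begin{table}[ht]
\centering\small
\caption{Excess risk at fixed confidence, with loss and range parameters held constant. In the last two rows, $Q=\sqrt K\,\mathfrak R_{nK}(\Pi\cH)+n^{-1/2}$.}\label{tab.compare}
\begin{tabular}{lll}
\toprule
Setting & Earlier bound & This paper\\
\midrule
$\ell_2$-Lipschitz & $\cR_n+n^{-1/2}$ \cite{maurer} & $\cW_n+n^{-1/2}$\\
$\ell_2$-Lipschitz, Bernstein & fixed point of $\cR_n$ \cite{bbm,maurer} & fixed point of $\cW_n$\\
\quad rank $d$, quadratic growth & $dK/n$ \cite{bbm,maurer} & $d/n$\\
$\ell_\infty$-Lipschitz & $Q\log^{3/2}(nK)$ \cite{lei,rk} & $Q$\\
$\ell_\infty$-smooth, $\cE^*=0$ & $Q^2\log^3(nK)$ \cite{sst,rk} & $Q^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{General Vector-valued Functions}

Let $\cF$ be a class of functions into $[-1,1]$. Consider the ensembles
\[
\cH=\operatorname{conv}\{x\mapsto f(x)a:\ f\in\cF,\ \|a\|_2\le1\}.
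\]
The map $(s,t)\mapsto st$ is $\sqrt2$-Lipschitz on $[-1,1]^2$. Applying \eqref{eq.maurer} to the pairs $(f(x_i),\langle v_i,a\rangle)$ gives $\oW_n(\cH)\le2\mathfrak R_n(\cF)+2/\sqrt n$. For a binary class of VC dimension $d$, Corollary~\ref{cor.global} thus gives $CL\sqrt{(d+\tau)/n}$ for every $K$. In contrast, $\cR_n(\cH)\ge\sqrt{K/(2n)}$ if $1\in\cF$. Online-to-batch conversion does not give this result, since VC classes need not be learnable online.

\subsection{Multi-class Classification and Multi-label Learning}

For self-bounding losses in $\ell_\infty$, Theorem~1 of \cite{rk} gives excess risk $O(\sqrt{\cE^*\Gamma}+\Gamma)$. With outputs in $[-1,1]^K$, their complexity term is
\[
\Gamma=\Big(M\big(\sqrt K\log^{3/2}(enK)\,\mathfrak R_{nK}(\Pi\cH)+n^{-1/2}\big)\Big)^{\frac1{1-\vartheta}}+\frac{b(\log(1/\delta)+\log\log n)}n .
\]
Put $\Gamma_0=\omega^{1/(1-\vartheta)}$. Then $\omega(\cE^*)^\vartheta\le\Gamma_0+\sqrt{\cE^*\Gamma_0}$. By Lemma~\ref{lem.compare}, Theorem~\ref{thm.opt} therefore gives their rate without the factor $\log^{3/2}(enK)$ and without the term $\log\log n$.

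\subsection{Stochastic Convex Optimization}

For constant predictors, Corollary~\ref{cor.global} and Theorem~\ref{thm.lower} show that convex and linear losses have the same minimax rate in every norm. Thus subagging avoids the dimension term of \cite{cly}. In the Euclidean case, quadratic growth forces $B\le2L^2/\mu$, so Corollary~\ref{cor.kernel} gives $CL^2\tau/(\mu n)$. Nguyen-Cung and Nguyen \cite{nn} prove this rate for ERM under strong convexity or empirical quadratic growth. We need only population growth.

Two examples explain the form of Theorem~\ref{thm.main}. In both, $\mathcal X$ is a point, $\cH$ is the Euclidean unit ball and $\mathcal Y=\{0,1\}^K$. Hence $\oW_n(\cH)\le n^{-1/2}$. Let $e_j$ be the coordinate vectors.

\textbf{1) ERM cannot replace $\bar h$.} Following \cite{ssss}, let $y$ be uniform and $\ell(q,y)=(\sum_jy_jq_j^2)^{1/2}$. Then $h^*=0$ and $G(q)\ge\|q\|_2^2/2$, so $G(\bar h)\le C\tau/n$. If $K=2^n$, then with probability at least $1-1/e$ some coordinate $j$ vanishes in all labels. In that case $e_j$ is an empirical minimizer with $G(e_j)=1/2$.

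\textbf{2) Convexity of the loss cannot be dropped.} The loss $\ell(q,y)=\frac12-\max_jy_j(\frac12-\|q-e_j\|_2)_+$ is $1$-Lipschitz. Let $\rho_j$ be the uniform law conditioned on $y_j=1$. Under $\rho_j$, the risk is $0$ at $e_j$ and at least $1/4$ outside the ball of radius $1/2$ around $e_j$. These balls are disjoint, and $\rho_j^n$ has density at most $2^n$ with respect to the uniform law. So any learner's probabilities of reaching the correct ball sum over $j$ to at most $2^n$. For $K=2^{n+1}$, it has excess risk at least $1/4$ with probability at least $1/2$ under some $\rho_j$.

\section{Algorithm}\label{sec.alg}

The sum in \eqref{eq.est} can be sampled.
\begin{enumerate}
\item Draw independent uniform $m$-subsets $S_1,\dots,S_T$ of $[n]$.
\item Compute $\widehat h_{S_1},\dots,\widehat h_{S_T}$, in parallel if desired.
\item Return $\bar h^{(T)}=\frac1T\sum_{j=1}^T\widehat h_{S_j}$.
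\end{enumerate}

\begin{proposition}\label{prop.mc}
Let $\chi=1$ for the norm $\ell_2$ and $\chi=\sqrt K$ for any other norm. Under Assumption~\ref{as.lip}, given the sample, with probability at least $1-\delta$,
\[
G(\bar h^{(T)})\le G(\bar h)+B(\chi+\sqrt\tau)/\sqrt T.
\]
\end{proposition}

Thus $T=\chi^2n$ calls preserve Corollary~\ref{cor.global}, and $T=\chi^2n^2$ calls preserve Theorem~\ref{thm.main}.

\section{Conclusion}

For convex losses, subagged ERM satisfies local and optimistic bounds in terms of one scalar projection per example, with universal constants. Three limitations remain. The class-by-class lower bound concerns proper learners and the global rate. The local bound is shown to be sharp only for the spectra listed above. Finally, we have not optimized the constants or the number of ERM calls, and we report no experiments.

\appendix
\section{Proof}

\subsection{Standard Tools}

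Write $\|X\|_{L_p}=(\E|X|^p)^{1/p}$ for real $p\ge1$. We use the following published results.

\begin{itemize}
\item[(T1)] Khintchine's inequality \cite{szarek}: $\E|\sum_ia_i\epsilon_i|\ge\|a\|_2/\sqrt2$.
\item[(T2)] If $f:\R^n\to\R$ is convex and $s$-Lipschitz in $\ell_2$, then $\Pr(f(\epsilon)>\E f(\epsilon)+x)\le e^{-x^2/(8s^2)}$ for $x>0$ \cite[Theorem 6.10]{blm}.
\item[(T3)] Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th one. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\E e^Z\le e^{(e-1)\E Z}$ \cite[Theorem 6.12]{blm}.
\item[(T4)] The Bretagnolle--Huber inequality: $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $A$ \cite[Chapter 2]{tsybakov}.
\item[(T5)] Maurer's inequality \cite{maurer}: if $|f_i(w)-f_i(w')|\le\|F_i(w)-F_i(w')\|_2$ for all $i,w,w'$, then
\begin{equation}\label{eq.maurer}
\E\sup_w\sum_i\epsilon_if_i(w)\le\sqrt2\,\E\sup_w\sum_{i,k}\epsilon_{ik}F_i(w)_k .
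\end{equation}
\end{itemize}

We also use two elementary facts. If $\E e^\xi\le1$, then $\Pr(\xi>x)\le e^{-x}$, so
\begin{equation}\label{eq.exp}
\|\xi_+\|_{L_p}\le p.
\end{equation}
Independent symmetric variables $\zeta_i$ have the same joint law as $\epsilon_i|\zeta_i|$. So for bounded $V\subset\R^n$, Jensen's inequality gives
\begin{equation}\label{eq.rep}
\E\sup_{a\in V}\sum_i\epsilon_i(\E|\zeta_i|)a_i\le\E\sup_{a\in V}\sum_i\zeta_ia_i .
\end{equation}

\begin{lemma}\label{lem.tools}
(i) Let $V\subset\R^n$ be bounded with $0\in V$, and let $Y=\sup_{a\in V}\sum_i\epsilon_ia_i$. Then $\|Y\|_{L_4}\le11\,\E Y$.

(ii) Let $Z=\sup_f\sum_if_i(z_i)$, where $f=(f_i)$ ranges over a fixed family of tuples of $[0,b]$-valued functions. Then $\|Z\|_{L_p}\le2\E Z+bp$.
\end{lemma}

\begin{proof}
(i) Put $\nu=\E Y$. We have $Y\ge0$ and may assume $\nu>0$. By (T1), $\nu\ge\E(\sum_i\epsilon_ia_i)_+\ge\|a\|_2/\sqrt8$ for all $a\in V$. So $Y$ is $\sqrt8\nu$-Lipschitz, and (T2) gives
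\[
\E(Y-\nu)_+^4\le\int_0^\infty4x^3e^{-x^2/(64\nu^2)}\,dx=8192\nu^4\le(10\nu)^4 .
\]

(ii) Let $Z_i$ be the same supremum with the $i$-th term omitted. Then $0\le Z-Z_i\le b$ and $\sum_iZ_i\ge(n-1)Z$. By (T3), $\E e^{(Z-2\E Z)/b}\le1$. Now apply \eqref{eq.exp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.compare}]
The first claim is \eqref{eq.maurer} with $f_i(h)=\langle v_i,h(x_i)\rangle$ and $F_i(h)=h(x_i)$. For $\ell_\infty$, the expected supremum is convex in each $v_i$. It is therefore maximized at signed coordinate vectors, which gives the equality. For the last inequality, repeat each pair $(x_i,k_i)$ exactly $K$ times. Then use \eqref{eq.rep} with $\zeta_i$ a sum of $K$ signs, for which $\E|\zeta_i|\ge\sqrt{K/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}

The subsample size $m=\lfloor n/2\rfloor$ is fixed throughout. For $U\subseteq[n]$ with $|U|\ge m$, let $A_U$ be the average of $\widehat h_S$ over all $m$-subsets $S$ of $U$. Put $A_t=A_{[t]}$ and $G_t=G(A_t)$, so that $\bar h=A_n$.

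Let $\cS_t$ be the $\sigma$-field of events in $(z_1,\dots,z_n)$ that are invariant under permutations of the first $t$ examples. These $\sigma$-fields decrease in $t$, and conditioning on $\cS_t$ averages over those permutations. Let $m\le s\le t$ and let $U$ be a uniform $s$-subset of $[t]$. Then $\E_UA_U=A_t$, so convexity gives
\begin{equation}\label{eq.jensen}
G_t\le\E_UG(A_U)=\E[G_s\mid\cS_t].
\end{equation}
For $t>m$, define the leave-one-out excess loss
\[
\Lambda_t=\frac1t\sum_{i=1}^t\big(\ell_{A_{[t]\setminus\{i\}}}(z_i)-\ell_{h^*}(z_i)\big).
\]

The first lemma bounds $\Lambda_t$ by a linear expression in the partial averages $A_U$. The freedom to choose $s=|U|$ is what permits localization.

\begin{lemma}[Leave-one-out bound]\label{lem.loo}
Fix the sample and $m\le s<t\le n$. For $i\le t$, let $g_i$ be any subgradient of $\ell(\cdot,y_i)$ at $A_{[t]\setminus\{i\}}(x_i)$. There is a coupling of a uniform $\epsilon\in\{\pm1\}^t$ and a uniform $s$-subset $U$ of $[t]$ such that
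\[
\Lambda_t\le\frac{t+1}{m(t-s)}\,\E_{\epsilon,U}\sum_{i=1}^t\epsilon_i\langle g_i,A_U(x_i)-h^*(x_i)\rangle .
\]
Moreover, $(t+1)/m\le4$.
\end{lemma}

\begin{proof}
Write $\ell_i(h)=\ell_h(z_i)$ and $a_i(h)=\langle g_i,h(x_i)-h^*(x_i)\rangle$. Each $a_i$ is affine.

\textbf{First step: linearization.} Let $S$ be a uniform $m$-subset of $[t]$, and put
\[
A^{+i}=\E_S[\widehat h_S\mid i\in S],\qquad A^{-i}=\E_S[\widehat h_S\mid i\notin S]=A_{[t]\setminus\{i\}} .
\]
Jensen's inequality and the optimality of $\widehat h_S$ give
\[
\frac1t\sum_i\ell_i(A^{+i})\le\E_S\frac1m\sum_{i\in S}\ell_i(\widehat h_S)\le\E_S\frac1m\sum_{i\in S}\ell_i(h^*)=\frac1t\sum_i\ell_i(h^*).
\]
Since $A_t=\frac mtA^{+i}+(1-\frac mt)A^{-i}$, the subgradient inequality gives
\[
\ell_i(A^{-i})-\ell_i(A^{+i})\le a_i(A^{-i})-a_i(A^{+i})=\frac tm\big(a_i(A^{-i})-a_i(A_t)\big).
\]
Combining the two displays,
\begin{equation}\label{eq.lin}
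\Lambda_t\le\frac1m\sum_{i=1}^t\big(a_i(A^{-i})-a_i(A_t)\big).
\end{equation}

\textbf{Second step: the coupling.} Let $\xi_1,\dots,\xi_t$ be independent and uniform on $[-1,1]$, and let $U$ index the $s$ smallest. Given $\xi$, draw independent signs with $\E[\epsilon_i\mid\xi]=\xi_i$. Then $\epsilon$ and $U$ are each uniform. The $j$-th smallest value has mean $2j/(t+1)-1$, and the ranks are independent of the ordered values. With $k=t-s$, it follows that $\E[\epsilon_i\mid U]$ equals $-k/(t+1)$ for $i\in U$ and $s/(t+1)$ for $i\notin U$. That is,
\[
\E[\epsilon_i\mid U]=\frac t{t+1}\Big(\mathbf 1\{i\notin U\}-\frac kt\Big).
\]
We have $\Pr(i\notin U)=k/t$, $\E[A_U\mid i\notin U]=A^{-i}$ and $\E A_U=A_t$. Hence
\[
\E[\epsilon_ia_i(A_U)]=\frac k{t+1}\big(a_i(A^{-i})-a_i(A_t)\big).
\]
Substitute this into \eqref{eq.lin}. Finally, $n+1\le4\lfloor n/2\rfloor$ for $n\ge2$.
\end{proof}

The next lemma adapts the two-martingale argument of \cite{acsz}. Inequality \eqref{eq.jensen} lets us bound $G_t$ itself.

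\begin{lemma}[From leave-one-out loss to moments]\label{lem.mart}
Suppose that $|\ell_h-\ell_{h^*}|\le b$ on $\cH$, with $b>0$, and that Assumption~\ref{as.var} holds. For $m\le s<t\le n$, $k=t-s$ and $p\ge1$,
\[
\|G_t\|_{L_p}\le2\max_{s<j\le t}\|(\Lambda_j)_+\|_{L_p}+10\sigma\sqrt{\frac pk}+\frac{24(b+\beta)p}k .
\]
\end{lemma}

\begin{proof}
All sums run over $s<j\le t$. Put $X_j=\ell_{A_{j-1}}(z_j)-\ell_{h^*}(z_j)$. Then $X_j$ is $\cS_{j-1}$-measurable, and
\[
\E[X_j\mid\cS_j]=\Lambda_j,\qquad \E[X_j\mid z_1,\dots,z_{j-1}]=G_{j-1}.
\]
Fix $0<\eta\le1/(6(b+\beta))$. For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$ and $e^{-x+x^2}\le1-x+3x^2$.

The first inequality gives $\E[e^{\eta X_j-\eta^2X_j^2-\eta\Lambda_j}\mid\cS_j]\le1$. All terms with index above $j$ are $\cS_j$-measurable. Conditioning on $\cS_{s+1},\dots,\cS_t$ in turn yields
\[
\E\exp\sum_j\big(\eta X_j-\eta^2X_j^2-\eta\Lambda_j\big)\le1 .
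\]
The second inequality, Assumption~\ref{as.var} and $3\eta\beta\le1/2$ give
\[
\E[e^{-\eta X_j+\eta^2X_j^2}\mid z_1,\dots,z_{j-1}]\le\exp\big(-\tfrac\eta2G_{j-1}+3\eta^2\sigma^2\big).
\]
Therefore
\[
\E\exp\sum_j\big(-\eta X_j+\eta^2X_j^2+\tfrac\eta2G_{j-1}-3\eta^2\sigma^2\big)\le1 .
\]
By the Cauchy--Schwarz inequality, $\xi=\frac\eta2\sum_j(\frac12G_{j-1}-\Lambda_j-3\eta\sigma^2)$ satisfies $\E e^\xi\le1$. Rearranging its definition,
\[
\frac1k\sum_jG_{j-1}=\frac2k\sum_j\Lambda_j+6\eta\sigma^2+\frac{4\xi}{\eta k}.
\]
The left side is nonnegative. By \eqref{eq.jensen}, its conditional expectation given $\cS_t$ is at least $G_t$. Conditional expectation contracts $L_p$, so \eqref{eq.exp} gives
\[
\|G_t\|_{L_p}\le2\max_j\|(\Lambda_j)_+\|_{L_p}+6\eta\sigma^2+\frac{4p}{\eta k}.
\]
Choose $\eta=\min\{1/(6(b+\beta)),\ \sigma^{-1}\sqrt{p/k}\}$, where the second entry is infinite if $\sigma=0$.
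\end{proof}

We next control a penalized supremum, in the spirit of offset complexities \cite{lrs}. For $\kappa\in(0,1]$, define the nonnegative random variable
\[
O_\kappa=\sup_{\|v_i\|_\circ\le L}\E_\epsilon\sup_{h\in\cH}\Big[\sum_{i=1}^n\epsilon_i\langle v_i,h(x_i)-h^*(x_i)\rangle-\kappa nG(h)\Big].
\]

\begin{lemma}\label{lem.offset}
Under the hypotheses of Theorem~\ref{thm.main}, put $\varrho=r^*+Bp/n$. Then $\|O_\kappa\|_{L_p}\le C_1n\varrho/\kappa$ for a universal constant $C_1$.
\end{lemma}

\begin{proof}
For $j\ge0$, put $r_j=4^j\varrho/\kappa^2\ge r^*$ and $Z_j=nL\,\widehat{\cW}(\cH(r_j))$. Fix the inputs and the directions, and let
\[
Y_j=\sup_{h\in\cH(r_j)}\sum_i\epsilon_i\langle v_i,h(x_i)-h^*(x_i)\rangle\ge0 .
\]
Then $\E_\epsilon Y_j\le Z_j$. The bracket in $O_\kappa$ is at most $Y_0$ if $G(h)\le r_0$. If $r_{j-1}<G(h)\le r_j$, it is at most $Y_j-\kappa nr_{j-1}\le Y_j^3/(\kappa nr_{j-1})^2$. Lemma~\ref{lem.tools}(i) therefore gives
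\begin{equation}\label{eq.peel}
O_\kappa\le Z_0+11^3\sum_{j\ge1}\frac{Z_j^3}{(\kappa nr_{j-1})^2}.
\end{equation}

Choosing one function for each sign vector and then optimizing the directions shows that
\[
Z_j=\sup_{(h_\epsilon)}\ \sum_{i=1}^nL\,\big\|\E_\epsilon\big[\epsilon_i(h_\epsilon(x_i)-h^*(x_i))\big]\big\| .
\]
Here the supremum is over all families $(h_\epsilon)_{\epsilon\in\{\pm1\}^n}$ in the deterministic set $\cH(r_j)$. For a fixed family, the $i$-th term depends only on $x_i$ and lies in $[0,B]$. Also $\E Z_j\le n\sqrt{r_jr^*}\le2^jn\varrho/\kappa$. By Lemma~\ref{lem.tools}(ii),
\[
\|Z_j\|_{L_{3p}}\le2\E Z_j+3Bp\le5\cdot2^jn\varrho/\kappa .
\]
Since $\kappa nr_{j-1}=4^{j-1}n\varrho/\kappa$, taking $L_p$ norms in \eqref{eq.peel} gives
\[
\|O_\kappa\|_{L_p}\le\frac{n\varrho}\kappa\Big(5+55^3\sum_{j\ge1}\frac{8^j}{16^{j-1}}\Big),
\]
and the series converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
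Fix $p\ge1$, and put
\[
N(t)=\|G_t\|_{L_p},\qquad D=r^*+\sigma\sqrt{p/n}+(B+\beta)p/n .
\]

\textbf{First step: a recursion.} Let $s\ge m$ and $k\ge1$ satisfy $s+2k\le n$. For $s+k<j\le s+2k$, apply Lemma~\ref{lem.loo} to the pair $(s,j)$, with $\|g_i\|_\circ\le L$. Add and subtract $\kappa nG(A_U)$ inside the expectation. Then use the definition of $O_\kappa$ with the directions $(g_1,\dots,g_j,0,\dots,0)$, which do not depend on $(\epsilon,U)$. Together with the identity in \eqref{eq.jensen}, this gives
\[
(\Lambda_j)_+\le\frac4k\Big(O_\kappa+\kappa n\,\E[G_s\mid\cS_j]\Big).
\]
Apply Lemma~\ref{lem.mart} to the pair $(s+k,s+2k)$ with $b=B$, and then Lemma~\ref{lem.offset}:
\[
N(s+2k)\le\frac{8n}k\Big(\frac{C_1\varrho}\kappa+\kappa N(s)\Big)+10\sigma\sqrt{\frac pk}+\frac{24(B+\beta)p}k .
\]
With $\kappa=k/(64n)$ we obtain, for a universal $C_2$,
\begin{equation}\label{eq.rec}
N(s+2k)\le\frac18N(s)+C_2\Big(\frac nk\Big)^2D .
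\end{equation}

\textbf{Second step: iteration.} We absorb $N(s)$ along geometrically shrinking steps, as in the iteration lemma of \cite{gg}. Let $k_j=\lfloor n2^{-j-3}\rfloor$, and let $J\ge0$ be the first index with $k_J=0$. Then $2^{-J}<8/n$. Set $t_0=n$ and $t_{j+1}=t_j-2k_j$. Since $\sum_j2k_j\le n/2$, every $t_j$ is at least $m$. For $j<J$ we have $n/k_j\le2^{j+4}$, so \eqref{eq.rec} gives
\[
N(t_j)\le\tfrac18N(t_{j+1})+4^{j+4}C_2D .
\]
Using $N(t_J)\le B$, we conclude that
\[
N(n)\le8^{-J}B+256\,C_2D\sum_{j\ge0}2^{-j}\le\frac{8B}n+512\,C_2D\le CD .
\]
Take $p=\tau$. By Markov's inequality, $\Pr(G_n>eCD)\le e^{-\tau}\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.kernel} and Corollary~\ref{cor.kernel}}

We use the usual spectral split, as in \cite{ckm}. Let $\varphi_j$ be orthonormal eigenvectors for the positive eigenvalues; all sums are restricted to these. Almost surely $\phi(x)$ lies in their closed span. For $h=W^T\phi$ in the localized class and $h^*=(W^*)^T\phi$, put
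\[
d_j=(W-W^*)^T\varphi_j,\qquad \xi_j=\sum_i\epsilon_i\langle\phi(x_i),\varphi_j\rangle v_i .
\]
Then $\sum_j\lambda_j\|d_j\|_2^2\le a$ and $\sum_j\|d_j\|_2^2\le4$. Hence
\[
\sum_i\epsilon_i\langle v_i,h(x_i)-h^*(x_i)\rangle=\sum_j\langle d_j,\xi_j\rangle\le\Big(a\sum_{j\le\theta}\frac{\|\xi_j\|_2^2}{\lambda_j}\Big)^{1/2}+2\Big(\sum_{j>\theta}\|\xi_j\|_2^2\Big)^{1/2}.
\]
For all directions, $\E_\epsilon\|\xi_j\|_2^2\le\sum_i\langle\phi(x_i),\varphi_j\rangle^2$. This bound does not involve the directions and has mean $n\lambda_j$. Jensen's inequality, first in $\epsilon$ and then in the inputs, proves Theorem~\ref{thm.kernel}.

For the corollary, the growth condition gives Assumption~\ref{as.var} with $\beta=L^2/\mu$ and $\sigma=0$. It also gives $\E\|h-h^*\|_2^2\le r/\mu$ on $\cH(r)$. We may therefore take $\psi(r)=\sqrt{\alpha_1r}+\alpha_2$, where
\[
\alpha_1=\frac{L^2\theta}{\mu n},\qquad\alpha_2=2L\Big(\frac1n\sum_{j>\theta}\lambda_j\Big)^{1/2}.
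\]
Its fixed point is at most $\alpha_1+2\alpha_2$. Apply Theorem~\ref{thm.main} with the best $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm.opt}}

\textbf{First step: directions of unequal length.} Let $t\le n$, let $g_1,\dots,g_t\in\R^K$, and put $w^2=\frac1n\sum_i\|g_i\|_\circ^2$. We claim that
\begin{equation}\label{eq.weighted}
\E_\epsilon\sup_{h\in\cH}\sum_{i=1}^t\epsilon_i\langle g_i,h(x_i)\rangle\le2\sqrt2\,nw\,\oW_n(\cH).
\end{equation}
We use the replication argument by which Pisier showed that equal-norm type 2 implies type 2 (see \cite{james}). Discard the indices with $g_i=0$. Let the $\zeta_i$ be independent sums of $k_i=\lceil\|g_i\|_\circ^2/w^2\rceil$ signs, so that $\sum_ik_i\le2n$. By (T1), $v_i=g_i/(\sqrt2\,w\,\E|\zeta_i|)$ has dual norm at most one. By \eqref{eq.rep}, the left side of \eqref{eq.weighted} is at most
\[
\sqrt2\,w\,\E\sup_{h\in\cH}\sum_i\zeta_i\langle v_i,h(x_i)\rangle .
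\]
This is a Rademacher sum with at most $2n$ terms. Splitting it into two groups of at most $n$ terms proves the claim.

\textbf{Second step: the leave-one-out loss bounds itself.} Let $3n/4<t\le n$ and $Q_t=\frac1t\sum_{i\le t}\ell_{h^*}(z_i)$. Apply Lemma~\ref{lem.loo} with $s=m$, so that $t-s\ge n/4$, and with the subgradients from the hypothesis. Since $2\vartheta\le1$, concavity gives
\[
w^2\le\frac{M^2}t\sum_{i\le t}\ell_{A_{[t]\setminus\{i\}}}(z_i)^{2\vartheta}\le M^2(\Lambda_t+Q_t)^{2\vartheta}.
\]
By \eqref{eq.weighted}, $\Lambda_t\le32\sqrt2\,\omega(\Lambda_t+Q_t)^\vartheta\le64\,\omega\max\{\Lambda_t,Q_t\}^\vartheta$. Considering the two cases of the maximum,
\[
(\Lambda_t)_+\le64\,\omega\,Q_t^\vartheta+(64\,\omega)^{1/(1-\vartheta)} .
\]
Lemma~\ref{lem.tools}(ii), for a family with one member, gives $\|Q_t\|_{L_p}\le2\cE^*+2bp/n$. We also have $\|Q_t^\vartheta\|_{L_p}\le\|Q_t\|_{L_p}^\vartheta$ and, by Young's inequality, $\omega(bp/n)^\vartheta\le\omega^{1/(1-\vartheta)}+bp/n$. Thus
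\[
\|(\Lambda_t)_+\|_{L_p}\le C\big(\omega(\cE^*)^\vartheta+\omega^{1/(1-\vartheta)}+bp/n\big).
\]
Since $(\ell_h-\ell_{h^*})^2\le b(\ell_h+\ell_{h^*})$, Assumption~\ref{as.var} holds with $\beta=b$ and $\sigma^2=2b\cE^*$. Apply Lemma~\ref{lem.mart} to the pair $(\lfloor3n/4\rfloor,n)$, and then Markov's inequality with $p=\tau$. \qed

\subsection{Proof of Theorem~\ref{thm.lower}}

By scaling, take $L=1$. It suffices to obtain each of the two terms separately.

\textbf{First step: the complexity term.} We use random labels, as in \cite{sridharan}. Write $\oW=\oW_n(\cH)$, which lies in $(0,\infty)$. Fix $h_0\in\cH$. Choose inputs $x_i$ and directions $v_i$ such that $a_i(h)=\langle v_i,h(x_i)-h_0(x_i)\rangle$ satisfies
\[
\E\sup_h\sum_{i=1}^n\epsilon_ia_i(h)\ge\tfrac56n\oW .
\]
Draw independent signs $\eta_{ik}$ for $(i,k)\in[n]\times[3]$. Let $\rho_\eta$ be the law of $(x_i,\eta_{ik}v_i)$ for a uniform pair $(i,k)$. Its input marginal does not depend on $\eta$. Put $F(h)=\frac1{3n}\sum_{i,k}\eta_{ik}a_i(h)$. The learner's excess risk is $R=\sup_hF(h)-F(\widetilde h)\ge0$.

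A sum of three signs has mean absolute value $3/2$. So \eqref{eq.rep} gives $\E\sup F\ge\frac5{12}\oW$. Now condition on the sampled pairs $(i,k)$, of which there are at most $n$. The signs of the other pairs are independent of $\widetilde h$ and contribute zero to $\E F(\widetilde h)$. The sampled pairs contribute at most $\oW/3$, because $\widetilde h\in\cH$. Hence $\E R\ge\oW/12$.

Next, $R\le\sup F+\sup(-F)$, and each supremum has mean at most $\oW$. Lemma~\ref{lem.tools}(i) gives $\|R\|_{L_2}\le22\oW$. By the Paley--Zygmund inequality, $\Pr(R\ge\oW/24)\ge528^{-2}$. The same bound holds for some fixed $\eta$. This suffices when $\delta\le528^{-2}$.

\textbf{Second step: the confidence term.} Choose $x$ and $v$ with $\|v\|_\circ=1$ such that the interval $\{\langle v,h(x)\rangle:h\in\cH\}$ has length at least $\Delta/2$. Under $\rho_\pm$, the input is $x$ and the label lies in $\{v,-v\}$ with mean $\pm\alpha v$, where
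\[
\alpha=\tfrac12\min\Big\{1,\sqrt{\log(1/(4\delta))/n}\Big\}.
\]
The two excess risks of any $h\in\cH$ sum to at least $\alpha\Delta/2$. The divergence between the two samples is
\[
n\alpha\log\frac{1+\alpha}{1-\alpha}\le4n\alpha^2\le\log\frac1{4\delta}.
\]
By (T4), under one of the two laws the excess risk is at least $\alpha\Delta/4$ with probability at least $\delta$. Finally, $\log(1/(4\delta))\ge\tau/2$ for $\delta\le528^{-2}$. \qed

\subsection{Proof of Propositions~\ref{prop.spectrum} and~\ref{prop.mc}}

\begin{proof}[Proof of Proposition~\ref{prop.spectrum}]
We use Assouad's method. Let $x=j$ with probability $\lambda_j$, and put $\phi(j)=e_j$. Place any remaining mass at a point where $\phi=0$. Fix $\theta$ with $\gamma=\min\{\theta/n,\lambda_\theta\}>0$, and put $a_j^2=\gamma/(4\theta\lambda_j)$ for $j\le\theta$. For $\eta\in\{\pm1\}^\theta$, let $\E[y\mid x=j]=\eta_ja_j$ for $j\le\theta$, and let the conditional mean vanish elsewhere. Since $\sum_ja_j^2\le1/4$, the regression function belongs to the class.

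Flipping $\eta_j$ gives a divergence of at most $4n\lambda_ja_j^2\le1$ between the samples. By (T4), for uniform $\eta$, the sign of the learner's prediction at $j$ differs from $\eta_j$ with probability at least $1/(4e)$. Each such error adds at least $\lambda_ja_j^2=\gamma/(4\theta)$ to the excess risk. The expected excess risk is thus at least $\gamma/(16e)\ge\gamma/44$ for some $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.mc}]
Fix the sample and let $Y=\E_x\|\bar h^{(T)}(x)-\bar h(x)\|$. Then $G(\bar h^{(T)})\le G(\bar h)+LY$. By John's theorem, there is a Euclidean norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le\chi\|\cdot\|$. Computing the variance in this norm gives $\E Y\le\chi\Delta/\sqrt T$. Changing one subset changes $Y$ by at most $\Delta/T$. By the bounded differences inequality \cite[Theorem 6.2]{blm}, $Y\le\E Y+\Delta\sqrt{\tau/T}$ with probability at least $1-\delta$.
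\end{proof}

\begin{thebibliography}{99}\small
\bibitem{acsz} I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
\bibitem{bbm} P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. Ann. Statist. 33, 2005.
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{breiman} L. Breiman. Bagging predictors. Machine Learning 24, 1996.
\bibitem{by} P. B\"uhlmann, B. Yu. Analyzing bagging. Ann. Statist. 30, 2002.
\bibitem{burla} T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.
\bibitem{cdv} A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math. 7, 2007.
\bibitem{cly} D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.
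\bibitem{ckm} C. Cortes, M. Kloft, M. Mohri. Learning kernels using local Rademacher complexity. NeurIPS, 2013.
\bibitem{ckmy} C. Cortes, V. Kuznetsov, M. Mohri, S. Yang. Structured prediction theory based on factor graph complexity. NeurIPS, 2016.
\bibitem{feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
\bibitem{fr} D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.
\bibitem{gg} M. Giaquinta, E. Giusti. On the regularity of the minima of variational integrals. Acta Math. 148, 1982.
\bibitem{hs} S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
\bibitem{james} R. C. James. Nonreflexive spaces of type 2. Israel J. Math. 30, 1978.
\bibitem{kz} Y. Klochkov, N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. NeurIPS, 2021.
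\bibitem{larsen} K. G. Larsen. Bagging is an optimal PAC learner. COLT, 2023.
\bibitem{lei} Y. Lei, \"U. Dogan, D.-X. Zhou, M. Kloft. Data-dependent generalization bounds for multi-class classification. IEEE Trans. Inform. Theory 65, 2019.
\bibitem{llw} J. Li, Y. Liu, W. Wang. Semi-supervised vector-valued learning: improved bounds and algorithms. arXiv:1909.04883.
\bibitem{lrs} T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
\bibitem{mqz} M. Engelund Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363.
\bibitem{maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
\bibitem{montasser} O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
\bibitem{nn} T. Nguyen-Cung, B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.
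\bibitem{rk} H. Reeve, A. Kab\'an. Optimistic bounds for multi-output prediction. arXiv:2002.09769.
\bibitem{sk} M. Schliserman, T. Koren. Complexity of vector-valued prediction: from linear models to stochastic convex optimization. arXiv:2412.04274.
\bibitem{ssss} S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.
\bibitem{sst} N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
\bibitem{sridharan} K. Sridharan. Learning from an optimization viewpoint. arXiv:1204.4145.
\bibitem{szarek} S. Szarek. On the best constants in the Khinchin inequality. Studia Math. 58, 1976.
\bibitem{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wu} L. Wu, A. Ledent, Y. Lei, M. Kloft. Fine-grained generalization analysis of vector-valued learning. AAAI, 2021.
\end{thebibliography}

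\end{document}
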